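# The Price of Dropping the Matched Prefilter in Shift-Invariant Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic mixers and low-pass filters can fold a shift-invariant (SI) signal into the band of a time encoder without a wideband matched prefilter. We ask how much noise amplification this omission forces, at the least favorable frequency, when the real mixers are chosen optimally for the generator. For one real Riesz generator supported on $L\ge5$ periods, we determine the order of the worst-case penalty for every number $I$ of mixers. It is infinite for $I=1$, of order $L^2$ for $I=2$, and of order $1+L/I$ for $I\ge3$. The upper bounds do not depend on the bandwidth or the Riesz bounds. For a fixed number $N$ of such generators, the same three laws hold for $I=N$, $I=N+1$ and $I\ge N+3$. The case $I=N+2$ remains open for $N\ge2$. The linear law comes from a dimension-free projection theorem for polynomial curves, proved by maximizing a strong Szegő functional.

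**Index Terms:** Shift-invariant spaces, periodic mixers, time encoding, noise folding, plank theorems, model spaces.

## I. Introduction

An SI signal can be recovered stably by matched filtering and uniform sampling, whatever the bandwidth of its generator [3]. Naaman, Kvich and Eldar [1] bring such signals to an integrate-and-fire time-encoding machine (IF-TEM) through two alternative front ends. One uses a matched prefilter, a periodic mixer and a low-pass filter (LPF). Under continuity conditions, it approaches the stability of classical sampling. The other omits the wideband prefilter and designs the mixers for the generator, in the manner of [2], [4].

For the second front end, [1] and [2] give rank conditions for identifiability. Stability is left to a design that is checked on a frequency grid. We ask what the best possible design can guarantee: *how much is lost by omitting the matched prefilter, and how many mixers are needed to control the loss?*

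Several lines of work are close to this question. Chen, Eldar and Goldsmith [5] compare modulation banks and filter banks by capacity, but allow a prefilter in each branch. A loss proportional to the compression ratio is known as noise folding [6]. The guarantees for random projections of a smooth curve use a number of measurements that grows logarithmically with its length [7], so they do not cover a fixed number of mixers.

For finitely many vectors, a single real combiner can lose a factor quadratic in their number, whereas a complex combiner loses only a linear factor [8], [9]. Ortega-Moreno [10] and Zhao [11] prove such plank theorems by maximizing a product. Glazyrin, Karasev and Polyanskii [12] extend them to polynomials, and their theorem supplies our quadratic upper bound. Complex plank theorems use real mixers in pairs. Since we show that one pair cannot give a linear loss, that route needs at least four mixers.

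We make three contributions. First, we show that mixer design can fail altogether: there is an orthonormal Schwartz generator for which every single real mixer is unstable. Second, we find the order of the worst-case penalty for one compactly supported Riesz generator and any number of mixers. Three mixers are necessary and sufficient for a penalty linear in the support length. For a fixed number $N\ge2$ of generators, we settle every $I\ge N$ except $I=N+2$. Third, we prove that every polynomial curve of degree $m$, parametrized by the unit circle, has a real rank-three projection that retains a fraction of order $1/m$ of its energy at every point.

The penalty is defined in Section II. Section III states the sampling results, Section IV gives the projection theorem behind them, and Section V concludes. All proofs are in Appendix A.

## II. Background and Problem Formulation

*Notation.* The period is $T=1$, $j=\sqrt{-1}$, and $H(\omega)=\int h(t)e^{-j\omega t}dt$. We write $^*$ for the adjoint, $\preceq$ for the Löwner order and $\mathbf I$ for the identity. An integral without limits or differential is the mean over the unit circle.

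### A. Shift-Invariant Spaces and Mixers

Let $x(t)=\sum_{l=1}^N\sum_k a_l[k]h_l(t-k)$, with real $h_l\in L^2(\mathbb R)$ and real $a_l\in\ell^2$. We assume the Riesz condition $\alpha_0\mathbf I\preceq\mathbf G(\omega)\preceq\beta_0\mathbf I$ a.e., where $0<\alpha_0\le\beta_0<\infty$ and

$$\mathbf G_{kl}(\omega)=\sum_{r\in\mathbb Z}\overline{H_k(\omega-2\pi r)}\,H_l(\omega-2\pi r).$$

A mixer is a real $1$-periodic function $p_i$ with square-summable Fourier coefficients $c_{i,r}$. Channel $i=1,\dots,I$ multiplies $x$ by $p_i$ and applies the ideal LPF of cutoff $\pi$. On $|\omega|\le\pi$, the output spectra $\mathbf Y$ and coefficient spectra $\mathbf A$ satisfy [1]

$$\mathbf Y=\mathbf M\mathbf A,\qquad \mathbf M_{il}(\omega)=\sum_r c_{i,r}H_l(\omega-2\pi r).$$

Constant invertible recombination of the channels loses no information. We therefore take the mixers to be orthonormal over one period.

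### B. Problem Formulation

Suppose that white noise of unit spectral density is added to $x$. Orthonormal mixers produce uncorrelated channel noises of unit density on the band. The least-squares coefficient error then has spectral density $(\mathbf M^*\mathbf M)^{-1}$, while matched filtering gives $\mathbf G^{-1}$. We compare them at the least favorable frequency.

**Definition 1.** The *penalty* $\Gamma(\mathbf h,\mathbf p)$ is the least $\Gamma$ such that $\mathbf G\preceq\Gamma\,\mathbf M^*\mathbf M$ a.e. on $[-\pi,\pi]$, and is $\infty$ if there is none. For an integer $L$, set

$$\Gamma_{N,I}(L)=\sup_{\mathbf h}\ \inf_{\mathbf p}\ \Gamma(\mathbf h,\mathbf p).$$

The supremum is over $N$ real Riesz generators supported in a common interval of length $L$. The infimum is over $I$ real orthonormal mixers.

Bessel's inequality gives $\Gamma\ge1$. The penalty also controls the stability constant of [1], because

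$$\frac{\alpha_0}{\Gamma}\le\operatorname*{ess\,inf}_{|\omega|\le\pi}\sigma_{\min}^2(\mathbf M(\omega))\le\frac{\beta_0}{\Gamma}.\tag{1}$$

## III. Sampling without a Matched Prefilter

### A. Failure of a Single Mixer

**Proposition 1.** There is a real, even, band-limited Schwartz generator with orthonormal shifts such that $\Gamma(h,p)=\infty$ for every single real mixer $p$.

*Proof.* See Appendix A.

For this generator, a matched prefilter followed by one mixer with finitely many harmonics gives a constant response. Without the prefilter, no choice of harmonics gives stability.

### B. The Worst-Case Penalty

**Theorem 1.** For each $N\ge1$ there is a constant $C_N$ such that the following hold for all integers $L\ge5$.

1. $\Gamma_{N,N}(L)=\infty$.
2. $(L/(16\pi))^2\le\Gamma_{N,N+1}(L)\le C_NL^2$.
3. If $N=1$ and $I\ge3$, or if $I\ge N+3$, then
$$\max\{1,NL/I\}\le\Gamma_{N,I}(L)\le C_N(1+L/I).$$

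The lower bounds persist when the supremum is restricted to smooth generators with $\mathbf I\preceq\mathbf G\preceq9\mathbf I$.

*Proof.* See Appendix A.

For one generator, this answers the question up to absolute constants:

| Mixers | $I=1$ | $I=2$ | $I\ge3$ |
|---|---|---|---|
| Worst-case penalty | $\infty$ | $\Theta(L^2)$ | $\Theta(1+L/I)$ |

The third mixer removes a factor of order $L$. After that, only the noise-folding loss remains. The generators may have infinitely many spectral copies, since only their duration enters the bounds.

### C. Consequence for Time Encoding

Additional mixers need not raise the event rate, provided that filtering is allowed at baseband.

**Corollary 1.** Let $\Gamma=\Gamma(\mathbf h,\mathbf p)<\infty$. Combine the $I$ LPF outputs into $N$ signals $y_l$ with the baseband response $(\mathbf M^*\mathbf M)^{-1/2}\mathbf M^*$. Suppose that $|y_l|\le c$, and that each $y_l$ drives an IF-TEM whose bias $b>c$, scale $\kappa$ and threshold $\delta$ satisfy $\kappa\delta/(b-c)<1$. Then these $N$ encoders determine $x$, and band-limited estimates $\hat y_l$ give coefficients with

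$$\sum_l\|\hat a_l-a_l\|_{\ell^2}^2\le\frac{\Gamma}{\alpha_0}\sum_l\|\hat y_l-y_l\|_{L^2}^2 .$$

*Proof.* See Appendix A.

## IV. Projections of Polynomial Curves

### A. The Projection Theorem

A mixer bank is one real projection that must serve a different subspace at each frequency. Compact support makes this family of subspaces nearly polynomial.

**Theorem 2.** Let $V(z)$ be a complex $d\times N$ matrix polynomial of degree at most $m$, where $m\ge2$ is even and $d\ge\max\{I+1,2N(m+1)\}$. There is a real orthogonal projection $\Pi$ of rank $I$ such that

$$\|v\|^2\le\Lambda\|\Pi v\|^2\qquad\text{for all }v\in\operatorname{ran}V(z),\ |z|=1,\tag{2}$$

where

- (a) $\Lambda=2+44m/(I-2)$ if $N=1$ and $I\ge3$;
- (b) $\Lambda=2+22N^2m/(I-N-2)$ if $I\ge N+3$;
- (c) $\Lambda=8K^3N^4m^2$, with $K=\binom{2N+2}{2}$, if $I=N+1$.

*Proof.* See Appendix A.

The condition on $d$ can always be met by appending zero rows.

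### B. The Design Functional

Fix $n\ge1$, and let $D>0$ be a trigonometric polynomial of degree at most $n$. By the Fejér–Riesz theorem, $D=|Q|^2$ on the circle, where $Q=Q(0)\prod_{k=1}^n(1-\bar w_kz)$, $Q(0)>0$ and $|w_k|<1$. Some $w_k$ may be zero. Put

$$B=\frac{z^n\overline Q}{Q}=\prod_{k=1}^n\frac{z-w_k}{1-\bar w_kz},\qquad W=\sum_{k=1}^n\frac{1-|w_k|^2}{|z-w_k|^2}.$$

Then $W$ is the derivative of $\arg B$ along the circle, and $\int W=n$. With $\mathcal E(u)=\sum_k|k||\hat u_k|^2$, define

$$\Phi(D)=n\int\log D-\tfrac12\,\mathcal E(\log D).$$

Up to sign, this is the two-term expression in the strong Szegő theorem for the weight $1/D$ [13]. It takes the place of the product maximized in [10]–[12].

**Lemma 1.** Along a smooth path of such polynomials $D$, with $u=\log D$,

$$\ddot\Phi=\int W\ddot u-\mathcal E(\dot u).$$

**Lemma 2.** (a) If $r$ is a real trigonometric polynomial of degree at most $n$, then $\mathcal E(r/D)\le\int W(r/D)^2$.

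(b) Let $n$ be even. If $f_1,\dots,f_I,g$ are real trigonometric polynomials of degree at most $n/2$ and $\sum_if_i^2\le D$, then

$$\sum_i\mathcal E(f_ig/D)\le\frac12\int W\frac{g^2}{D}.$$

**Lemma 3.** Let $\gamma=r/D\ge0$, with $r$ as in Lemma 2(a), and let $\mu=\max\gamma$. Then $\int W\gamma\ge\mu/2$ and $\int W\gamma^2\ge3\mu^2/8$.

*Proofs.* See Appendix A.

Lemma 2(a) is a Bernstein-type inequality for rational functions, in the spirit of [14], [15]. Its proof uses standard model-space facts [16]. Lemma 3 adapts the classical zero-counting argument of M. Riesz.

The step that reaches three mixers is Lemma 2(b), which gains a factor of two over applying (a) to each term. Its constant is attained by $D=g=1$, $f_1=\cos(n\theta/2)$ and $f_2=\sin(n\theta/2)$.

## V. Conclusion

For one Riesz generator of duration $L$, the worst-case cost of omitting the matched prefilter is unbounded with one real mixer, quadratic in $L$ with two, and linear with three. Baseband combining keeps the number of time encoders equal to the number of generators.

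These results concern ideal components, unrestricted real mixer waveforms and the least favorable frequency. The constants are not optimized. For $N\ge2$ and $I=N+2$, our arguments place the penalty only between the orders $L$ and $L^2$.

## References

[1] H. Naaman, Y. Kvich and Y. C. Eldar, "Time-based sampling in shift-invariant spaces," arXiv:2611.38969.

[2] Y. Kvich and Y. C. Eldar, "Modulo sampling in shift-invariant spaces: Recovery and stability enhancement," arXiv:2406.10929.

[3] Y. C. Eldar, *Sampling Theory: Beyond Bandlimited Systems*. Cambridge Univ. Press, 2015.

[4] M. Mishali and Y. C. Eldar, "From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[5] Y. Chen, Y. C. Eldar and A. J. Goldsmith, "Shannon meets Nyquist: Capacity of sampled Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

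[6] E. Arias-Castro and Y. C. Eldar, "Noise folding in compressed sensing," *IEEE Signal Process. Lett.*, vol. 18, 2011.

[7] R. G. Baraniuk and M. B. Wakin, "Random projections of smooth manifolds," *Found. Comput. Math.*, vol. 9, 2009.

[8] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, vol. 18, 2007.

[9] K. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, 2001.

[10] O. Ortega-Moreno, "The complex plank problem, revisited," *Discrete Comput. Geom.*, vol. 71, 2024.

[11] Y. Zhao, "Exploring a planet, revisited," *Amer. Math. Monthly*, vol. 129, 2022.

[12] A. Glazyrin, R. Karasev and A. Polyanskii, "Covering by planks and avoiding zeros of polynomials," arXiv:2112.05382.

[13] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. Amer. Math. Soc., 2005, ch. 6.

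[14] P. Borwein and T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, vol. 43, 1996.

[15] A. Baranov and R. Zarouf, "A model space approach to some classical inequalities for rational functions," arXiv:1310.1182.

[16] D. Sarason, "Algebraic properties of truncated Toeplitz operators," *Oper. Matrices*, vol. 1, 2007.

[17] A. A. Lazar, "Time encoding with an integrate-and-fire neuron with a refractory period," *Neurocomputing*, vol. 58, 2004.

## Appendix A: Proofs

### Proof of Proposition 1

Let $\chi$ be a smooth Meyer window. It is real and even, equals one on $|\omega|\le2\pi/3$, vanishes for $|\omega|\ge4\pi/3$, and satisfies $\sum_r\chi^2(\omega-2\pi r)=1$. Set

$$U_1=\chi\cos(4\omega^2/\pi),\qquad U_2=2^{-1/2}\chi\sin(4\omega^2/\pi),$$

$$H(\omega)=U_1(\omega)+U_2(\omega-4\pi)+U_2(\omega+4\pi).$$

The three terms have disjoint supports, so $\mathbf G=1$. On $[0,\pi/2]$, a real mixer with coefficients $c_r$ has response $c_0U_1+2(\operatorname{Re}c_2)U_2$. This function is real and continuous, with endpoint values $c_0$ and $-c_0$. It therefore has a zero, and $\Gamma=\infty$. ∎

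### Proof of Theorem 1

*Geometric form.* Translating all generators and mixers together changes $\mathbf M$ only by a phase. We may thus assume that the generators are supported in $[-\frac12,L-\frac12]$. Define $Z(\omega):\mathbb C^N\to L^2[-\frac12,\frac12]$ by

$$(Z(\omega)\xi)(t)=e^{-j\omega t}\sum_{l=1}^N\xi_l\sum_{k=0}^{L-1}h_l(t+k)e^{-j\omega k}.\tag{3}$$

The integral of (3) against $e^{j2\pi rt}$ is $\sum_l\xi_lH_l(\omega-2\pi r)$. If $\Pi$ projects onto the span of the mixers, Parseval's identity gives

$$\xi^*\mathbf G\xi=\|Z\xi\|^2,\qquad\|\mathbf M\xi\|=\|\Pi Z\xi\|.$$

Both quantities are continuous in $\omega$. Since $Z(-\omega)=\overline{Z(\omega)}$ and $\Pi$ is real, an upper bound need only be checked on $[0,\pi]$.

*Upper bounds.* For $\omega\in[0,\pi]$, put $z=e^{-j(\omega-\pi/2)/2}$. Then $|z-1|\le2\sin(\pi/8)<0.77$, and

$$e^{-j\omega}=-jz^2,\qquad e^{-j\omega t}=e^{-j\pi t/2}\sum_{r\ge0}\binom{2t}{r}(z-1)^r .$$

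The binomial coefficients have modulus at most one because $|2t|\le1$. Truncate this series in (3) at an even order $J$. The result is a polynomial $V(z)$ of degree at most $m=2(L-1)+J$ satisfying

$$\|V(z)\xi-Z(\omega)\xi\|\le\varepsilon\|Z(\omega)\xi\|,\qquad\varepsilon=4(0.77)^J.$$

The error is relative because only the unimodular factor $e^{-j\omega t}$ was changed.

The real and imaginary parts of the coefficients of $V$ lie in a finite-dimensional real subspace of $L^2[-\frac12,\frac12]$. Enlarge it if necessary and apply Theorem 2. In every case $\Lambda=O_N(m^2)$, uniformly in $I$. Taking $J=J_NL$, for a sufficiently large even constant $J_N$, therefore ensures $\varepsilon\le\frac14\Lambda^{-1/2}$. Hence

$$\|\Pi Z\xi\|\ge\bigl(\Lambda^{-1/2}(1-\varepsilon)-\varepsilon\bigr)\|Z\xi\|\ge\tfrac12\Lambda^{-1/2}\|Z\xi\|.$$

A real orthonormal basis of $\operatorname{ran}\Pi$, extended periodically, gives mixers with $\Gamma\le4\Lambda$. Since $m=O_N(L)$, both upper bounds follow.

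*Lower bounds.* Let $\varphi_1,\dots,\varphi_d$ be smooth real orthonormal pulses supported in $[0,\tau]$, with $\tau<\frac12$. Given real $d\times N$ matrices $U[0],\dots,U[L-1]$, set

$$h_l(t)=\sum_{k,r}U_{rl}[k]\varphi_r(t-k),\qquad U(\omega)=\sum_kU[k]e^{-j\omega k}.$$

Then $\mathbf G=U^*U$. For any mixers, $C=[\langle p_i,\varphi_r\rangle]$ is a real $I\times d$ contraction. Since $|e^{-j\omega t}-1|\le\pi\tau$ on the pulses,

$$\Gamma^{-1/2}\le\|Cv\|+\pi\tau\tag{4}$$

for every unit vector $v\in\operatorname{ran}U(\omega)$ and every $|\omega|\le\pi$. In each case below we bound the minimum of $\|Cv\|$ uniformly in $C$ and then let $\tau\to0$.

For parts 1 and 2, take $d=I+1$ and the block-diagonal matrix

$$U(\omega)=e^{-2jk\omega}\operatorname{diag}(u(\omega),\mathbf I_{N-1}),$$

where $u$ is a column of real cosine polynomials of degree at most $2k$, and $4k+1\le L$. Suppose that every real unit vector lies within $\rho$ of some $\pm u(\omega)/\|u(\omega)\|$. The matrix $C$ has a real unit null vector $(\xi',\xi'')$, split according to the two blocks. For a suitable frequency and sign, the unit vector $v=(\pm\|\xi'\|u/\|u\|,\xi'')\in\operatorname{ran}U(\omega)$ lies within $\rho$ of it. Thus $\|Cv\|\le\rho$.

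For part 1, take $k=1$ and $u=(2x,1-x^2)^{\mathsf T}$, with $x=\cos\omega$. This curve meets every line through the origin, so $\rho=0$. Also $1\le\|u\|\le2$.

For part 2, take $k=\lfloor(L-1)/4\rfloor\ge L/8$ and

$$u=(2x,\,2y,\,1-x^2-y^2)^{\mathsf T},\qquad x=\cos\omega,\quad y=\cos k\omega .$$

Here $\|u\|=1+x^2+y^2\in[1,3]$. On each interval $[r\pi/k,(r+1)\pi/k]$, the variable $y$ sweeps $[-1,1]$ while $x$ changes by at most $\pi/k$. So $(x,y)$ passes within $\pi/k$ of every point of $[-1,1]^2$. The map $(x,y)\mapsto u/\|u\|$ is inverse stereographic projection. It is $2$-Lipschitz and sends the unit disc onto a closed hemisphere. We may therefore take $\rho=2\pi/k\le16\pi/L$.

For part 3, take $d=NL$, and let $\sqrt L\,U[k]$ be the successive $N$-column blocks of $\mathbf I_d$. Then $\mathbf G=\mathbf I$, and the mean of $\|CU(\omega)\|_F^2$ is $\|C\|_F^2/L\le I/L$. At some frequency, $\sigma_{\min}^2(CU)\le I/(NL)$. By (4), the bound $NL/I$ follows for every $I$. ∎

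### Proof of Corollary 1

The combining response is conjugate symmetric, so the $y_l$ are real. They are band-limited to $[-\pi,\pi]$, with spectrum $(\mathbf M^*\mathbf M)^{1/2}\mathbf A$. A finite-energy signal in this band that is bounded by $c$ is determined by its IF-TEM firing times when $\kappa\delta/(b-c)<1$ [17], [1]. By (1), the correction filter $(\mathbf M^*\mathbf M)^{-1/2}$ has squared norm at most $\Gamma/\alpha_0$. Parseval's identity gives the error bound. ∎

### Proof of Lemma 1

For $k>0$, expanding the logarithms and the Poisson kernels gives $\hat u_k=-\frac1k\sum_l\bar w_l^k$ and $\hat W_k=\sum_l\bar w_l^k$. Hence $\hat W_k=-|k|\hat u_k$ for all $k\ne0$, while $\hat W_0=n$. Differentiating the definition of $\Phi$ twice yields

$$\ddot\Phi=n\int\ddot u-\sum_k|k|\,\overline{\hat u_k}\,\widehat{\ddot u}_k-\mathcal E(\dot u)=\int W\ddot u-\mathcal E(\dot u).\qquad∎$$

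### Proof of Lemma 2

Let $\mathcal H^2$ be the Hardy space and $\mathcal K=\mathcal H^2\ominus B\mathcal H^2$. Denote by $P_+$, $P_-$ and $P_{\mathcal K}$ the projections onto $\mathcal H^2$, $(\mathcal H^2)^\perp$ and $\mathcal K$. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The Takenaka–Malmquist orthonormal basis of $\mathcal K$,

$$e_k=\frac{\sqrt{1-|w_k|^2}}{1-\bar w_kz}\prod_{l<k}\frac{z-w_l}{1-\bar w_lz},$$

satisfies $\sum_k|e_k|^2=W$ on the circle.

(a) Put $\phi=r/D$. The function $B\phi=z^nr/Q^2$ is bounded and analytic, so $P_-\phi$ annihilates $B\mathcal H^2$. Therefore

$$\|P_-\phi P_{\mathcal K}\|_2^2=\|P_-\phi P_+\|_2^2=\sum_{k<0}|k||\hat\phi_k|^2=\tfrac12\mathcal E(\phi).\tag{5}$$

The antiunitary map $e\mapsto B\bar z\bar e$ preserves $\mathcal K$, exchanges $(\mathcal H^2)^\perp$ and $B\mathcal H^2$, and commutes with multiplication by the real function $\phi$. So the component of $\phi P_{\mathcal K}$ in $B\mathcal H^2$ also has squared norm $\frac12\mathcal E(\phi)$. Adding the two components gives $\mathcal E(\phi)\le\|\phi P_{\mathcal K}\|_2^2=\int W\phi^2$.

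(b) For real $f$ of degree at most $n/2$, the function $\psi_f=z^{n/2}f/Q$ is analytic and satisfies $\overline B\psi_f=\overline{\psi_f}$. Let $A_f=P_{\mathcal K}\psi_f|_{\mathcal K}$.

For $e\in\mathcal K$ we have $\overline{\psi_f}e\perp B\mathcal H^2$, so $A_f^*e=P_+\overline{\psi_f}e$. The component of $\psi_fe$ in $B\mathcal H^2$ is thus $BP_+\overline B\psi_fe=BA_f^*e$. Consequently,

$$\|A_fe\|^2+\|A_f^*e\|^2=\int|e|^2f^2/D.\tag{6}$$

Put $X_i=A_{f_i}$ and $Y=A_g$. From (6), for every operator $S$ on $\mathcal K$,

$$2\|Y\|_2^2=\int W\frac{g^2}{D},\qquad\sum_i\bigl(\|X_iS\|_2^2+\|X_i^*S\|_2^2\bigr)\le\|S\|_2^2.\tag{7}$$

Analytic multipliers preserve $B\mathcal H^2$, and $P_{\mathcal K}=BP_-\overline B$ on $\mathcal H^2$. Since $\psi_{f_i}\psi_g=Bf_ig/D$, we obtain

$$X_iY=YX_i=BP_-(f_ig/D)|_{\mathcal K}.$$

By (5), $\|X_iY\|_2^2=\frac12\mathcal E(f_ig/D)$. Commutativity also gives $\|X_i^*Y^*\|_2=\|X_iY\|_2$ and

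$$\|X_iY\|_2^2=\operatorname{tr}(Y^*X_i^*YX_i)=\operatorname{tr}\bigl((X_iY^*)(X_i^*Y)\bigr)\le\tfrac12\bigl(\|X_iY^*\|_2^2+\|X_i^*Y\|_2^2\bigr).$$

It follows that

$$4\|X_iY\|_2^2\le\|X_iY\|_2^2+\|X_i^*Y\|_2^2+\|X_iY^*\|_2^2+\|X_i^*Y^*\|_2^2 .$$

Sum over $i$ and use (7) with $S=Y$ and $S=Y^*$. This gives $2\sum_i\mathcal E(f_ig/D)\le\int Wg^2/D$. ∎

### Proof of Lemma 3

Assume $\mu>0$. Use $\beta=\arg B+\text{const}$ as the variable on the circle, with $\beta=0$ at a maximum of $\gamma$. Its period is $2\pi n$. Put $x=2\gamma/\mu-1$, so that $|x|\le1$ and $x(0)=1$. We claim that $x\ge\cos\beta$ on $[-\pi,\pi]$.

Suppose that $x(\beta_1)<\cos\beta_1$ with $0<\beta_1<\pi$; the negative case is symmetric. For small $\tau>0$ and $1<\lambda<1/\cos\tau$, set $y=\lambda\cos(\beta+\tau)-x$. It has sign $(-1)^k$ at $k\pi-\tau$, and also $y(0)<0<y(\beta_1)$. So it has three zeros in $(-\tau,\pi-\tau)$ and at least $2n+2$ per period. But $DB=z^n\overline Q^{\,2}$, so $Dy$ is a nonzero trigonometric polynomial of degree at most $n$. This is a contradiction.

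Thus $\gamma\ge\mu\cos^2(\beta/2)$ on $[-\pi,\pi]$. Integrating this inequality and its square against $d\beta/2\pi$ proves the lemma. ∎

### Proof of Theorem 2

We may assume that the $2N(m+1)$ real and imaginary parts of the coefficient columns of $V$ are linearly independent. Indeed, such $V$ are dense, the set of rank-$I$ projections is compact, and the inequality $V^*V\preceq\Lambda V^*\Pi V$ passes to limits. In particular, $V(z)$ has full column rank on the circle.

We use one elementary fact twice. After a complex vector $v$ is multiplied by a phase making $v^{\mathsf T}v\ge0$,

$$\operatorname{Re}v\perp\operatorname{Im}v,\qquad\|\operatorname{Re}v\|^2\ge\tfrac12\|v\|^2.\tag{8}$$

**Cases (a) and (b).** In case (b), we work with the single curve $V$ and set

$$n=Nm,\qquad s=I-N-3,\qquad\nu=N^2m.$$

In case (a), write $z^{-m/2}V=V_1+jV_2$ on the circle. The curves $V_1,V_2$ are real, nowhere zero, and of trigonometric degree at most $m/2$. We work with both, and set

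$$n=m,\qquad s=I-3,\qquad\nu=2m.$$

Since $\Pi$ is real, (2) for $V_1$ and $V_2$ implies (2) for $V$. In either case $s\ge0$, and $\nu$ is the sum of $Nn$ over the curves. Put

$$\mu_0=\frac{16\nu}{8s+3},\qquad\eta=\frac1{4\mu_0}.$$

For each curve, again denoted by $V$, let $F=V^*(\Pi+\eta\mathbf I)V$. Then $D=\det F$ is a positive trigonometric polynomial of degree at most $n$. Choose $\Pi$ to maximize the sum of $\Phi(D)$ over the curves. Only local maximality will be used.

*Second variation.* Let $p_1,\dots,p_I$ be a real orthonormal basis of $\operatorname{ran}\Pi$, and let $q$ be a real unit vector orthogonal to it. For each $i$, consider the path that replaces $p_i$ by $p_i\cos t+q\sin t$. At $t=0$,

$$\dot\Pi=p_iq^{\mathsf T}+qp_i^{\mathsf T},\qquad\ddot\Pi=2(qq^{\mathsf T}-p_ip_i^{\mathsf T}).$$

For one curve, define the following functions on the circle:

$$R=VF^{-1}V^*\succeq0,\qquad\gamma=q^{\mathsf T}Rq,\qquad\phi_i=p_i^{\mathsf T}Rq,\qquad\tau_i=p_i^{\mathsf T}Rp_i.$$

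For $u=\log D$ we have $\dot u=\operatorname{tr}(R\dot\Pi)$ and $\ddot u=\operatorname{tr}(R\ddot\Pi)-\operatorname{tr}(R\dot\Pi R\dot\Pi)$. Along the $i$th path, therefore,

$$\dot u_i=2\operatorname{Re}\phi_i,\qquad\ddot u_i=2\gamma-2\tau_i-2\gamma\tau_i-2\operatorname{Re}(\phi_i^2).$$

The identities $\operatorname{tr}(R(\Pi+\eta\mathbf I))=N$ and $R(\Pi+\eta\mathbf I)R=R$ give

$$\sum_i\tau_i\le N-\eta\gamma,\qquad\sum_i|\phi_i|^2=\gamma-\eta\|Rq\|^2\le\gamma-\eta\gamma^2.$$

Hence

$$\sum_i\ddot u_i\ge2(I-N-1)\gamma+4\eta\gamma^2-2N.\tag{9}$$

In case (b), Lemma 2(a) applies to $\dot u_i=\dot D_i/D$ and gives $\sum_i\mathcal E(\dot u_i)\le4\int W\gamma$.

In case (a), put $f_i=p_i^{\mathsf T}V$ and $g=q^{\mathsf T}V$. Then $\dot u_i=2f_ig/D$, $\gamma=g^2/D$ and $\sum_if_i^2\le D$. Lemma 2(b) gives $\sum_i\mathcal E(\dot u_i)\le2\int W\gamma$.

In both cases, Lemma 1 and (9) yield

$$\sum_i\ddot\Phi_i\ge\int W(2s\gamma+4\eta\gamma^2)-2Nn.$$

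The function $D\gamma=q^{\mathsf T}V(\operatorname{adj}F)V^*q$ is a trigonometric polynomial of degree at most $n$. With $\mu=\max\gamma$, Lemma 3 gives

$$\sum_i\ddot\Phi_i\ge s\mu+\tfrac32\eta\mu^2-2Nn.\tag{10}$$

*Conclusion.* At a local maximum, the left sides of (10), summed over the curves, are nonpositive. Each curve therefore satisfies $s\mu+\frac32\eta\mu^2\le2\nu$. This expression increases with $\mu$ and equals $2\nu$ at $\mu_0$. Thus $\gamma\le\mu_0$ at every point of the circle, for every admissible $q$.

Let $v=V(z)\xi$ be a unit vector. By the Cauchy–Schwarz inequality,

$$|q^{\mathsf T}v|^2\le\gamma\,\xi^*F\xi\le\mu_0\bigl(\|\Pi v\|^2+\eta\bigr)=\mu_0\|\Pi v\|^2+\tfrac14 .$$

Applying (8) to $v-\Pi v$, we can choose $q$ with $|q^{\mathsf T}v|^2\ge\frac12(1-\|\Pi v\|^2)$. It follows that $1\le(2+4\mu_0)\|\Pi v\|^2$. Since $4\mu_0\le22\nu/(s+1)$, this proves (a) and (b).

**Case (c).** We use [12, Cor. 1.7]: for every nonzero real polynomial of degree $\Delta$ on a Euclidean space, some point of the closed unit ball is at distance at least $1/\Delta$ from its zero set.

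Let $P$ range over the real $(N+1)\times d$ matrices with the Frobenius norm, and put $n=Nm$. Multiply the $N+1$ signed maximal minors of $PV(z)$ by $z^{-n/2}$. Their real and imaginary parts on the circle are $2N+2$ real trigonometric polynomials $\rho_a$ of degree at most $n/2$.

For each of the $K$ pairs $a<b$, form the Sylvester resultant of $z^{n/2}\rho_a$ and $z^{n/2}\rho_b$, both with formal degree $n$. It is a homogeneous polynomial of degree $2nN$ in $P$. It vanishes whenever $\rho_a$ and $\rho_b$ have a common zero.

None of these resultants vanishes identically. By our independence assumption, we can arrange $PV(z)=z^mC$ for any complex matrix $C$. Choose $C$ whose minors $\lambda_i$ are nonzero and have distinct arguments modulo $\pi/2$. The $2N+2$ zero sets $\{z^n=\pm\bar\lambda_i/\lambda_i\}$ are then disjoint, and each has $n$ points.

Take a nonzero real or imaginary part of each resultant and multiply them. The product has degree $\Delta=2KN^2m$. Choose $P$ with $\|P\|_F\le1$ at distance at least $1/\Delta$ from its zero set.

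Fix $|z_0|=1$ and a unit vector $v\in\operatorname{ran}V(z_0)$ normalized as in (8). The real vector $q=\operatorname{Re}v/\|\operatorname{Re}v\|^2$ satisfies $q^{\mathsf T}v=1$ and $\|q\|\le\sqrt2$. Extend $v$ to a basis $v,v_2,\dots,v_N$ of this range with $q^{\mathsf T}v_l=0$ for $l\ge2$. For $y\in\mathbb R^{N+1}$, the normalized minors of $(P+yq^{\mathsf T})V(z_0)$ form the vector $\Omega(Pv+y)$, where

$$(\Omega x)_i=c\,\det[x,Pv_2,\dots,Pv_N,e_i],$$

$c\ne0$, and the $e_i$ are the standard basis vectors.

The matrix $\Omega$ is nonzero, since otherwise $P$ would lie in the zero set. It is antisymmetric and annihilates the $N-1$ vectors $Pv_l$, which must then be independent. So it has rank two, with two equal nonzero singular values $\sigma$.

Stack $\operatorname{Re}\Omega$ and $\operatorname{Im}\Omega$ into a real matrix $A$. The eigenvalues of $AA^{\mathsf T}$ are at most $\sigma^2$ and sum to $2\sigma^2$. Its $K$ principal $2\times2$ minors therefore sum to at least $\frac12(4\sigma^4-2\sigma^4)=\sigma^4$. Hence some two rows of $A$ form a matrix whose smaller singular value is at least $\sigma/\sqrt K$.

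Since $\|\Omega Pv\|\le\sigma\|Pv\|$, there is a real $y$ with $\|y\|\le\sqrt K\|Pv\|$ that makes the two corresponding functions $\rho_a,\rho_b$ vanish at $z_0$. Then $P+yq^{\mathsf T}$ lies in the zero set, so

$$1/\Delta\le\|yq^{\mathsf T}\|_F\le\sqrt{2K}\,\|Pv\|.$$

Let $\Pi$ project onto a real $(N+1)$-dimensional subspace containing the rows of $P$. Then $\|\Pi v\|\ge\|Pv\|$, and (2) holds with $\Lambda=2K\Delta^2=8K^3N^4m^2$. ∎
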